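\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\omm}{\textsc{OMM}}

\title{Thresholds and One-Bit Flips: A Short Proof That the MOEA/D With Solution Exchange Solves OneMinMax in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MOEA/D splits a multi-objective problem into single-objective subproblems, which share their offspring within a radius~$r$. Doerr, Elmoutassim, Krejca, and Mushiata Kibulu (2026) showed that for every $r \ge 1$, its expected runtime on the OneMinMax benchmark of size~$n$ is $\Theta(n^2)$. We give a short, self-contained proof of this theorem, with explicit constants. For the upper bound, we observe that a subproblem of index at most $k/2$ prefers every solution with at most~$k$ zeros to every solution with more. Progress then spreads like a rumor on a path and is never lost. For the lower bound, we observe that until the all-ones string is found, all but two subproblems get at most one chance to flip a single bit of one of its Hamming neighbors. The proof covers all radii and both uniform and cyclical subproblem selection.
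\end{abstract}

\section{Introduction}

In multi-objective optimization, one looks for the Pareto front, the set of all optimal trade-offs between conflicting objectives. The MOEA/D of Zhang and Li~\cite{ZL07} assigns different trade-offs to different single-objective subproblems and lets each subproblem offer its offspring to all subproblems within a \emph{communication radius}~$r$.

The first proof that this exchange pays off is due to Doerr, Elmoutassim, Krejca, and Mushiata Kibulu~\cite{DEKM26}. Their main theorem states that the MOEA/D covers the Pareto front of OneMinMax (\omm) in an expected number of $\Theta(n^2)$ function evaluations for all $r \ge 1$. For $r = 0$, it needs $\Theta(n^2 \log n)$.

\paragraph{Our Contribution.}
We prove the same $\Theta(n^2)$ bound (Theorem~\ref{thm:main}) by a simpler argument, which relies on no earlier runtime result. There is one new observation for each direction.

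The upper bound in~\cite{DEKM26} follows the solution of subproblem~$0$. A solution with~$k$ zeros is passed on to as many as~$k$ subproblems, improved by one of them, and carried back. The analysis distinguishes small from large radii, two ranges of~$k$, and the initial solution from later ones. We use only the subproblems of index at most $k/2$. For these, a one-line inequality shows that the property of having at most~$k$ zeros is always adopted and never given up (Lemma~\ref{lem:threshold}). Hence it does not matter which of them finds an improvement, or how large the improvement is. The return trip and the three case distinctions disappear.

The lower bound in~\cite{DEKM26} estimates a chain of conditional probabilities for five events. It uses a Chernoff bound, a tail estimate for the number of flipped bits, and a product of index-dependent error terms. We replace this by one union bound and the inequality $(1 - \frac1n)^{n-1} \ge \frac1e$. This is possible because, for a parent with a single zero, only the mutations that flip exactly one bit need to be counted.

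\paragraph{Outline.}
Section~\ref{sec:related} says which ideas come from earlier work, and Section~\ref{sec:prelim} defines the process. The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:operators} adapts it to the wider classes of mutation operators treated in~\cite{DEKM26}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Li et al.~\cite{LZZZ16} started the runtime analysis of the MOEA/D and proved an $O(n^2 \log n)$ bound for \omm{} that makes no use of communication. Doerr, Krejca, and Weeks~\cite{DKW24} study fewer subproblems than Pareto optima. Tu, Zheng, and Doerr~\cite{TZD26} prove tight bounds for approximating a large Pareto front, in a setting where an offspring competes only with its parent.

The closest work is~\cite{DEKM26}, which to our knowledge contains the only previous proof of Theorem~\ref{thm:main}. We keep three of its ideas. The first is to let about $\min\{k, \sqrt{n/k}\}$ subproblems search in parallel for an improvement of a solution with~$k$ zeros (their choice for $r = 1$). The second is to solve the extremal subproblems first and then work inward; our argument for the inward step is that of \cite[Lemma~5]{DEKM26}. The third is to base the lower bound on the fact that only subproblems~$0$ and~$1$ hold on to a solution with one zero.

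Balancing the time for copying a good solution against the time for improving it is an older technique. Witt~\cite{Wit06} used it for the $(\mu+1)$~EA. L\"assig and Sudholt~\cite{LS14} developed it into a fitness-level method for island models, including rings. Their theorems assume that all islands optimize the same function, which is not the case here. Lemma~\ref{lem:threshold} shows that enough subproblems agree on each single level for their reasoning to work. Our Lemmas~\ref{lem:wait} and~\ref{lem:extreme} follow the pattern of Lemma~1 and Theorem~4 in the arXiv version of~\cite{LS14}.

\section{Preliminaries}
\label{sec:prelim}

For reals $a, b$, we write $[a..b]$ for the set of integers in $[a,b]$. An \emph{individual} is a string $x \in \{0,1\}^n$, and its \emph{value} is its number of zeros. Asymptotic notation refers to~$n$, and the hidden constants do not depend on~$r$.

\subsubsection*{The OneMinMax Benchmark}

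The function \omm~\cite{GL10} maps an individual of value~$v$ to $(v, n-v)$, and both objectives are maximized. No individual strictly dominates another, so the Pareto front consists of all $n+1$ such pairs.

\subsubsection*{The MOEA/D Algorithm}

\textbf{Subproblems.}
We use the Chebyshev decomposition with decomposition number~$n$, weights $i/n$, and reference point $(n,n)$. After scaling by~$n$, subproblem $i \in [0..n]$ assigns to an individual of value~$v$ the \emph{cost}\footnote{Equation~(1) of~\cite{DEKM26} is printed with a minimum. Its piecewise form, which the proofs there use, is that of the maximum, as is standard for this decomposition.}
\begin{equation}
  \label{eq:cost}
  g_i(v) = \max\{\, i(n-v),\ (n-i)v \,\}.
\end{equation}
The two terms are equal at $v = i$, so $g_i$ is strictly decreasing on $[0..i]$ and strictly increasing on $[i..n]$.

\textbf{Iterations.}
Each subproblem holds one individual, initially a uniformly random one. The value and the cost of a subproblem are those of this individual. An iteration consists of three steps.
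\begin{enumerate}
  \item Select a subproblem~$i$, either \emph{uniformly} at random or \emph{cyclically} in the order $0, 1, \dots, n, 0, 1, \dots$
  \item Create an \emph{offspring} from its individual, the \emph{parent}, by \emph{bitwise mutation}: flip each bit independently with probability $1/n$.
  \item \emph{Offer} the offspring to every subproblem~$j$ with $|j-i| \le r$. Subproblem~$j$ replaces its individual by the offspring unless this increases its cost.
\end{enumerate}
Thus the cost of a subproblem never increases, and it is at most the cost of every offspring offered to it so far. We refer to this as \emph{elitism}. Subproblem~$i$ is \emph{solved} if it has value~$i$. By elitism, it is solved once it is offered value~$i$, and it then stays solved.

\textbf{Mutation probabilities.}
Let $n \ge 2$. Mutation flips no bit with probability $(1-\frac1n)^n \ge \frac14$, and it flips a given bit and no other with probability $\frac1n(1-\frac1n)^{n-1} \ge \frac1{4n}$. Hence the value~$w$ of the offspring of a parent of value~$v$ satisfies
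\begin{equation}
  \label{eq:mutation}
  \Pr(w = v) \ge \frac14, \qquad
  \Pr(w = v-1) \ge \frac{v}{4n}, \qquad
  \Pr(w = v+1) \ge \frac{n-v}{4n}.
\end{equation}

\subsubsection*{Runtime on \omm}

The MOEA/D also keeps an archive with one individual for each non-dominated objective vector seen so far. The archive does not influence the search. The \emph{runtime} is the number of function evaluations until the archive covers the Pareto front. On \omm, this is $n+1$ plus the number of iterations until every value in $[0..n]$ has been created.

For the analysis, we let the algorithm run forever. We measure time in \emph{rounds}: $t$ iterations are $t/(n+1)$ rounds.

\section{A Short Proof of the Tight Runtime Guarantee}
\label{sec:main}

The result we prove is the following.

\begin{theorem}[{\cite[Theorem~1]{DEKM26}}]
  \label{thm:main}
  For every radius $r \in [1..n]$, and for both uniform and cyclical selection, the MOEA/D of Section~\ref{sec:prelim} has an expected runtime of $\Theta(n^2)$ on \omm.
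\end{theorem}

In~\cite{DEKM26}, the upper bound is also written as $O(n^2/\sqrt r + n^2)$, which equals $O(n^2)$ because $r \ge 1$. All statements below refer to the setting of Theorem~\ref{thm:main}. We treat the two bounds in turn.

\subsection{A Quadratic Upper Bound via Thresholds}
\label{sec:upper}

Throughout this subsection, let $n \ge 2$.

\begin{theorem}
  \label{thm:upper}
  The expected time until all subproblems are solved is at most $80n$ rounds.
\end{theorem}

In general, a subproblem can trade a value below~$k$ for one above~$k$. For example, subproblem $k = n/2$ prefers value $k+1$ to value $k-2$. The key lemma says that subproblems of index at most $k/2$ never do this.

\begin{lemma}
  \label{lem:threshold}
  Let $k \in [0..n]$ and $i \in [0..k/2]$. Once subproblem~$i$ has or is offered a value of at most~$k$, its value is at most~$k$ forever.
\end{lemma}

\begin{proof}
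  Since $i \le k/2 \le n/2$, the first term in~\eqref{eq:cost} satisfies $i(n-v) \le kn/2 \le (n-i)k$ for every value~$v$. Hence $g_i(v) \le (n-i)k$ if and only if $v \le k$. The claim follows by elitism.
\end{proof}

The selection rule enters the upper bound only through the next lemma.

\begin{lemma}
  \label{lem:wait}
  At some point of the run, fix a non-empty set~$I$ of subproblems and start waiting for an event. Suppose that during the wait, each iteration selecting a member of~$I$ causes the event with probability at least $p > 0$, whatever the past. Then the expected wait is at most $1 + \frac{1}{p|I|}$ rounds.
\end{lemma}

\begin{proof}
  With uniform selection, each iteration ends the wait with probability at least $p|I|/(n+1)$. With cyclical selection, the number~$X$ of selections from~$I$ during the wait satisfies $E[X] \le 1/p$. Any $n+1$ consecutive iterations contain $|I|$ such selections, so the wait lasts at most $1 + X/|I|$ rounds.
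\end{proof}

We now lower the threshold~$k$ from~$n$ to~$0$.

\begin{lemma}
  \label{lem:extreme}
  The expected time until subproblem~$0$ is solved is at most $35n$ rounds.
\end{lemma}

\begin{proof}
  Let $S_k$ be the set of subproblems in $[0..k/2]$ whose current value is at most~$k$. By Lemma~\ref{lem:threshold}, these sets never lose an element. The set $S_n$ is non-empty from the start, and $S_0$ is non-empty exactly when subproblem~$0$ is solved. So let $k \in [1..n]$ and assume $S_k \neq \emptyset$. We bound the expected time until $S_{k-1} \neq \emptyset$. Put
  \[
    \ell = \Bigl\lceil \min\bigl\{k/2,\ \sqrt{n/k}\bigr\} \Bigr\rceil ,
  \]
  and note that $[0..k/2]$ has at least~$\ell$ elements.

  \emph{Spreading.}
  While $|S_k| < \ell$, some $i \in S_k$ has a neighbor $j \in \{i-1, i+1\}$ in $[0..k/2] \setminus S_k$. When~$i$ is selected, the offspring has the value of its parent with probability at least $\frac14$, and then~$j$ joins~$S_k$ by Lemma~\ref{lem:threshold}. By Lemma~\ref{lem:wait} with $I = \{i\}$, the set $S_k$ grows within an expected~$5$ rounds. Hence $|S_k| \ge \ell$ after at most $5(\ell-1)$ rounds in expectation.

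  \emph{Improving.}
  When any $i \in S_k$ is selected, the offspring has value at most $k-1$ with probability at least $\frac{k}{4n}$. This is the second bound in~\eqref{eq:mutation} if the parent has value~$k$, and it follows from the first if the parent has a smaller value. Such an offspring is offered to subproblem $\max\{i-1, 0\} \le (k-1)/2$, which then belongs to $S_{k-1}$ by Lemma~\ref{lem:threshold}. By Lemma~\ref{lem:wait}, applied to~$\ell$ members of~$S_k$, this takes at most $1 + \frac{4n}{k\ell}$ rounds in expectation.

  \emph{Summing.}
  We have $\ell - 1 \le \sqrt{n/k}$ and $1/\ell \le 2/k + \sqrt{k/n}$. Thus the expected total number of rounds is at most
  \[
    \sum_{k=1}^n \Bigl( 1 + 9\sqrt{\frac nk} + \frac{8n}{k^2} \Bigr) \le n + 18n + 16n = 35n. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Suppose that subproblem $k < n/2$ is solved. When it is selected, it offers value $k+1$ to subproblem $k+1$ with probability at least $\frac{n-k}{4n} \ge \frac18$. By Lemma~\ref{lem:wait}, subproblem $k+1$ is solved within an expected~$9$ further rounds. Together with Lemma~\ref{lem:extreme}, all subproblems in $[0..n/2]$ are solved within an expected $35n + 9n/2 \le 40n$ rounds.

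  Replacing every index~$i$ by $n-i$ and every value~$v$ by $n-v$ preserves \eqref{eq:cost}, \eqref{eq:mutation}, the neighborhoods, and Lemma~\ref{lem:wait}. So the same bound holds for the subproblems in $[n/2..n]$, and we add the two bounds.
\end{proof}

\subsection{A Quadratic Lower Bound via One-Bit Flips}
\label{sec:lower}

We show that finding the all-ones string $1^n$, the only individual of value~$0$, already takes quadratic time.

\begin{theorem}
  \label{thm:lower}
  Let $n \ge 20$. With probability at least $\frac15$, the string $1^n$ has not been created after $s = \lfloor n/20 \rfloor$ rounds.
\end{theorem}

\begin{proof}
  Call an iteration a \emph{gamble} if it selects a subproblem $i \ge 2$ of value~$1$ and mutation flips exactly one bit. The gamble is \emph{won} if the offspring is $1^n$, and \emph{lost} otherwise. Given the past and the fact that a gamble takes place, the flipped position is uniformly distributed, so the gamble is lost with probability $1 - \frac1n$.

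  A lost gamble offers value~$2$ to subproblem~$i$. Since $g_i(2) < g_i(1)$, by elitism this subproblem never has value~$1$ again. Hence each of the $n-1$ subproblems in $[2..n]$ loses at most once, and after $n-1$ lost gambles there are no further ones. The probability that no gamble is ever won is therefore at least $(1-\frac1n)^{n-1} \ge \frac1e$.

  Apart from a won gamble, there are three ways in which $1^n$ can first appear.
  \begin{itemize}
    \item It is an initial individual. This has probability at most $(n+1)2^{-n}$.
    \item Its parent has value at least~$2$. This has probability at most $1/n^2$ in each of the $s(n+1)$ iterations.
    \item Its parent has value~$1$, and the selected subproblem is~$0$ or~$1$. This has probability at most $1/n$ per selection of one of these two. Under either rule, the expected number of such selections is~$2s$.
  \end{itemize}
  By a union bound, $1^n$ is still missing after~$s$ rounds with probability at least
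  \[
    \frac1e - \frac{n+1}{2^n} - \frac{s(n+1)}{n^2} - \frac{2s}{n}
    \ \ge\ \frac1e - \frac{21}{2^{20}} - \frac{21}{400} - \frac1{10}
    \ >\ \frac15 . \qedhere
  \]
\end{proof}

\subsection{Combining the Two Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The Pareto front is covered once all subproblems are solved, and it is not covered before $1^n$ is created. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the runtime~$T$ satisfies
  \[
    \tfrac15 (n+1) \lfloor n/20 \rfloor \ \le\ E[T] \ \le\ (n+1)(80n+1).
  \]
  This holds for all $n \ge 1$. For $n < 20$, the lower bound is trivial. For $n = 1$, mutation always flips the only bit, so $T \le 3$.
\end{proof}

\section{More General Mutation Operators}
\label{sec:operators}

Theorems~2 and~6 of~\cite{DEKM26} state the two bounds for larger classes of mutation operators. Theorem~\ref{thm:main} does not need them, but our argument gives them as well.

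An operator is of \emph{type~A} if it satisfies~\eqref{eq:mutation} with the factor $\frac14$ replaced by some positive constant. It is of \emph{type~B} if, in the notation of~\eqref{eq:mutation},
\begin{itemize}
  \item $\Pr(w = 0)$ is $O(1/n)$ for $v = 1$ and $O(1/n^2)$ for $v \ge 2$, and
  \item for some constant $C \in (0,1)$, for $v = 1$, and for all $i \in [2..n]$, we have $\Pr(w \in [2..i] \mid w \neq 1) \ge 1 - C(1/i^2 + 1/n)$.
\end{itemize}

\begin{theorem}[{\cite[Theorems~2 and~6]{DEKM26}}]
  If bitwise mutation is replaced by an operator of type~A, the expected runtime is $O(n^2)$. If it is replaced by one of type~B, the expected runtime is $\Omega(n^2)$.
\end{theorem}

\begin{proof}
  Section~\ref{sec:upper} uses no property of mutation other than~\eqref{eq:mutation}, so for type~A only the constants change.

  For type~B, let $n \ge 4$. Now call an iteration a gamble if a subproblem $i \ge 2$ of value~$1$ creates a value $w \ne 1$. It is lost if $w \in [2..i]$, and won otherwise. As $g_i(w) < g_i(1)$ for $w \in [2..i]$, a lost gamble is again the last one of its subproblem. A gamble of subproblem~$i$ is lost with probability at least $q_i = 1 - 1/i^2 - 1/n \ge \frac12$, whatever the past. By induction on the number of subproblems that have not gambled yet, no gamble is ever won with probability at least $\prod_{i=2}^n q_i$. Since $1 - x \ge 4^{-x}$ on $[0, \frac12]$, this product is at least $\frac1{16}$.

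  The three other ways to create $1^n$ within~$s$ rounds have total probability at most $(n+1)2^{-n} + O(s/n)$. This is below $\frac1{32}$ if $s = \lfloor \varepsilon n \rfloor$ for a small enough constant $\varepsilon > 0$ and~$n$ is large. So with probability at least $\frac1{32}$, the run lasts $\Omega(n^2)$ iterations.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The quadratic runtime of the MOEA/D on \omm{} comes down to two properties of the Chebyshev costs. The subproblems of index at most $k/2$ all prefer the values up to~$k$ to the larger ones, and the subproblems of index at least~$2$ all prefer value~$2$ to value~$1$.

The proof uses little about the neighborhoods. The upper bound needs only that an offspring of subproblem~$i$ is offered to~$i$ and its immediate neighbors, and the lower bound only that it is offered to~$i$. Both bounds thus hold, with the same constants, for all neighborhoods that contain those of radius~$1$, even if they change over time. We did not optimize the constants, and our argument does not show how the leading constant of the runtime depends on~$r$.

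\end{document}
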